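\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}_L(\Reals^d)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.93\linewidth}\small #1\end{minipage}}\end{center}}

\title{Adapting the optimized gradient method\\ to an unknown Lipschitz constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimized gradient method (OGM) has the best worst-case cost function bound of any deterministic first-order method for large-dimensional smooth convex minimization, but its steps require the Lipschitz constant $L$ of the gradient. This paper determines the cost of not knowing $L$. Suppose that only a lower estimate $L_0\le L$ is given, and let $K=L/L_0$. We develop an algorithm, OGM-U, that meets the bound of OGM after $\log_2\log_2K+O(\log\log\log K)$ additional evaluations of the function and its gradient, as $K\to\infty$. This overhead includes a large absolute constant, but it does not depend on the accuracy. We also prove that every deterministic method needs an overhead with the same leading term in large dimension. Finally, for composite convex problems we develop a proximal method that attains the optimal leading constant of the $O(1/N^2)$ bound given only $L_0$.
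\end{abstract}

\section{Introduction}

The worst-case performance of first-order methods for smooth convex minimization is known exactly when the Lipschitz constant $L$ of the gradient is given. From a point at distance $R$ from a minimizer, Nesterov's fast gradient method (FGM)~\cite{nes83} reduces the cost function gap to about $2LR^2/N^2$ with $N$ gradients. The optimized gradient method (OGM)~\cite{dt14,kf16,kf17} reduces it to about $LR^2/N^2$. In large dimension no deterministic method improves on OGM~\cite{drori17}, and no other fixed-step method equals it~\cite{gjp26}.

In applications $L$ is often unknown, and FGM is then run with a backtracking line search. In their study of generalized forms of OGM, Kim and Fessler~\cite{kf18} pointed out that OGM lacked a backtracking version with a fast worst-case bound. Several methods that do not need $L$ have been analyzed since (see Sec.~\ref{sec:revunknown}). To our knowledge, each of them loses a constant factor, relies on exact line searches, or has an additional error term in its bound. It has therefore been unclear whether an unknown $L$ multiplies the complexity by a constant, which could cancel the entire advantage of OGM.

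This paper shows that the cost is additive, and determines its leading term. We assume a lower estimate $L_0\le L$, write $K=L/L_0$, and count every evaluation of the pair $(f,\nabla f)$, including rejected trials. There are three results.
\begin{itemize}
\item An algorithm named OGM-U (U for unknown) is, after $N+m$ evaluations, at least as accurate in the worst case as OGM after $N$ evaluations (Thm.~\ref{thm:main}). This holds for every $N$, with $m=\log_2\log_2K+O(\log\log\log K)$ as $K\to\infty$. The algorithm needs neither $R$ nor $N$.
\item In large dimension, every deterministic method with such a guarantee for all $L\in[L_0,KL_0]$ needs $m\ge\log_2\log_2K-O(\log\log\log K)$, even if it is given $K$ and $N$ (Thm.~\ref{thm:low}).
\item For the sum of a smooth convex function and a convex function with a computable proximal map, a second algorithm attains $(1+o(1))LR^2/N^2$ as $N\to\infty$ (Thm.~\ref{thm:comp}). Its overhead has a further $O(\log N)$ term.
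\end{itemize}

The difficulty is that the analysis of OGM takes credit for the decrease of a gradient step whose result is never evaluated. If the estimate of $L$ later proves too small, part of this credit must be returned, and the amount can be comparable to the whole bound. We distinguish two cases. If the current gradients are at most of order $LR/N^{1.5}$, the rate studied in~\cite{kf18}, then the credit is small, and the progress made earlier with the optimistic estimate pays for it. If a gradient exceeds a computable threshold of this form, then averaging two consecutive states produces a surplus. One more evaluation either confirms the surplus or shows that the estimate of $L$ must grow by a fixed factor. Either outcome is worth at least two iterations of OGM.

Several ingredients come from earlier work. The potential function is that of OGM; see, e.g.,~\cite{ppr23}. Shortening an OGM step to obtain a surplus of squared gradient norms is the mechanism of the generalized OGM~\cite{kf18}. Improving a guarantee at run time by recombining stored inequalities appears, for known $L$, in~\cite{fn,gsw24}. Doubly logarithmic searches for a step size, and lower bounds on the price of unknown parameters, appear for stochastic problems in~\cite{ch22,ch24}.

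Sec.~\ref{sec:prob} states the problem, and Sec.~\ref{sec:review} reviews existing bounds. Sec.~\ref{sec:ogmu} develops OGM-U, and Sec.~\ref{sec:low} gives the lower bound. Sec.~\ref{sec:comp} treats composite problems. Sec.~\ref{sec:disc} compares the bounds and lists their limitations, and Sec.~\ref{sec:conc} concludes.

\section{Smooth convex problem and first-order methods without $L$}
\label{sec:prob}

\subsection{Smooth convex problem}

Let $\cF$ be the class of convex functions on $\Reals^d$ that have an $L$-Lipschitz gradient and attain their minimum. For $f\in\cF$, a minimizer $x_*$ and an initial point $x_0$, we write
\[
f_*=f(x_*),\qquad R=\|x_0-x_*\|,\qquad \sigma=1/L .
\]
For $s>0$, define
\[
Q_s(x,x')=f(x)-f(x')-\ip{\nabla f(x')}{x-x'}-\frac s2\|\nabla f(x)-\nabla f(x')\|^2 .
\]
Smoothness enters through two standard inequalities~\cite[Thm.~2.1.5]{nes04}: for all $x,x'$,
\begin{align}
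Q_\sigma(x,x')&\ge0,\label{eq:coco}\\
f(x')&\le f(x)+\ip{\nabla f(x)}{x'-x}+\frac1{2\sigma}\|x'-x\|^2.\label{eq:desc}
\end{align}

\subsection{First-order methods and their overhead}

A \emph{call} at $x$ returns $f(x)$ and $\nabla f(x)$. A deterministic first-order method receives $x_0$ and a number $L_0\in(0,L]$. It chooses each call, and its output $\hat x_N$ after $N$ calls, as a function of the earlier answers. Any two points with different gradients supply a valid $L_0$, namely $\|\nabla f(x)-\nabla f(x')\|/\|x-x'\|$.

Let $t^+=\frac{1+\sqrt{1+4t^2}}2$, and let $t_0=1$ and $t_{i+1}=t_i^+$. The map $t\mapsto t^+$ is increasing, and
\begin{equation}
(t^+)^2=t^2+t^+,\qquad t+\frac12\le t^+\le t+\frac12+\frac1{8t},\qquad \frac{i+2}2\le t_i\le i+1 .
\label{eq:t}
\end{equation}
We say that a method has \emph{overhead} $m$ on $[L_0,KL_0]$ if
\begin{equation}
f(\hat x_N)-f_*\le\frac{LR^2}{4t_{N-m}^2}
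\label{eq:over}
\end{equation}
for all $N\ge m$, all $d$, all $L\in[L_0,KL_0]$ and all $f\in\cF$.

\section{Review of worst-case bounds}
\label{sec:review}

\subsection{Bounds when $L$ is known}

After $N$ calls, the primary iterate of OGM has a gap of at most $LR^2/(4t_{N-1}^2)$~\cite{kf17}. Its final secondary iterate has a gap of at most $LR^2/(2\theta_N^2)$, where $\theta_N=\frac12\big(1+\sqrt{1+8t_{N-1}^2}\big)$~\cite{kf16}. The latter is the best bound that a deterministic method can have when $d\ge N+1$~\cite{drori17}. Since $2\theta_N^2\le4t_N^2$, a method with overhead $m$ meets this optimal bound with $N+m$ calls.

\subsection{Bounds when $L$ is unknown}
\label{sec:revunknown}

FGM with a doubling line search has a bound of about $4LR^2/N^2$ after $N$ iterations, each of which evaluates $f$ at two or more points~\cite{nes83,bt09}. The method of~\cite{ll23} avoids the line search and has the optimal order with a larger constant. Drori and Taylor~\cite{dt20} attain the bound of OGM without $L$ by using one exact line search per iteration.

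The closest earlier method is the backtracking variant of OGM by Park and Ryu~\cite{pr24}. Its bound is stated with the final estimate of $L$, and it contains an error term that grows each time the estimate changes. Related methods appear in~\cite{lg25,zg26}; the bound in~\cite{zg26} carries the same error term.

\subsection{Certificates}

For $A\ge0$, $z\in\Reals^d$ and $V\in\Reals$, define
\[
E(A,z,V)=\tfrac12R^2-\tfrac12\|z-x_*\|^2-A(V-f_*).
\]
We call $(A,z,V)$ a \emph{certificate} if $E(A,z,V)\ge0$. A certificate with $V=f(y)$ gives $f(y)-f_*\le R^2/(2A)$.

Expanding the squares gives two identities. If $\bar A=\frac{A+A'}2$, $\bar z=\frac{z+z'}2$ and $\bar A\bar V=\frac{AV+A'V'}2$, and if $\lambda>0$, then
\begin{align}
E(\bar A,\bar z,\bar V)&=\tfrac12E(A,z,V)+\tfrac12E(A',z',V')+\tfrac18\|z-z'\|^2,\label{eq:avg}\\
E\big(\lambda A,\,x_0+\lambda(z-x_0),\,V\big)&=\lambda\Big(E(A,z,V)-\frac{\lambda-1}2\|z-x_0\|^2\Big).\label{eq:scale}
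\end{align}
We refer to the change of $(A,z)$ in~\eqref{eq:scale} as \emph{scaling by $\lambda$}.

The \emph{FGM step} from $(A,z,y)$ with step size $h$ takes the root $\alpha>0$ of $\alpha^2=h(A+\alpha)$, and sets $x=\frac{Ay+\alpha z}{A+\alpha}$ and $g=\nabla f(x)$. Add the subgradient inequalities at $x$ for the points $y$ and $x_*$, with weights $A$ and $\alpha$. This gives the familiar estimate
\begin{equation}
E\big(A+\alpha,\;z-\alpha g,\;f(x)-\tfrac h2\|g\|^2\big)\ge E(A,z,f(y)).
\label{eq:fgm}
\end{equation}
The step is \emph{accepted} if $f(x-hg)\le f(x)-\frac h2\|g\|^2$, and its result is then $(A+\alpha,\,z-\alpha g,\,x-hg)$. By~\eqref{eq:desc}, a rejection implies $h>\sigma$.

\section{OGM for an unknown Lipschitz constant}
\label{sec:ogmu}

This section first constructs a starting certificate, then specifies OGM-U, and then bounds its overhead. Throughout, let
\[
K=L/L_0,\qquad \ell=\log_2\log_2(4K).
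\]

\subsection{Initialization}

We use the two-level unbounded search of Bentley and Yao~\cite{by76}. It locates a threshold $n\ge1$ with at most $\lfloor\log_2n\rfloor+2\lfloor\log_2(\lfloor\log_2n\rfloor+1)\rfloor+1$ tests. It only tests integers that lie above all rejected ones and below all accepted ones, so the test need not be monotone in $n$.

\algbox{
\textbf{Algorithm Init}
\begin{enumerate}
\item Call at $x_0$. Say that $n\ge1$ is accepted if the FGM step from $(0,x_0,x_0)$ with $h=2^{1-n}/L_0$ is accepted. By unbounded search, find an accepted $n$ such that $n=1$ or $n-1$ is rejected. Keep this $h$ and the result $(A,z,y)$ of the step.
\item While $\sqrt{A/h}<960$, try the FGM step from $(A,z,y)$. If it is accepted, replace $(A,z,y)$ by its result. Otherwise halve $h$.
\end{enumerate}}

\begin{lemma}
\label{lem:init}
Init makes at most $\ell+2\log_2(\ell+1)+3900$ calls. It ends with $2h>\sigma$ and with a certificate $(A,z,f(y))$.
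\end{lemma}

\begin{proof}
At all times after the search, either $h=1/L_0$ or the step size $2h$ has been rejected. Hence $2h>\sigma$. In particular $n<\log_2(4K)$, so step~1 makes at most $\ell+2\log_2(\ell+1)+2$ calls. The certificate follows from~\eqref{eq:fgm}.

In step~2, the quantity $\sqrt{A/h}$ starts at $1$. An acceptance replaces it by $(\sqrt{A/h})^+$, and a rejection multiplies it by $\sqrt2$. Thus there are at most $1918$ acceptances and $20$ rejections, each using two calls.
\end{proof}

\subsection{The algorithm OGM-U}

The main loop stores three points $x,z,w$ and three positive numbers $A,s,\rho$. The step size $s$ will never fall below $\sigma$. Let
\[
g=\nabla f(x),\qquad t=\sqrt{A/(2s)} .
\]
Each iteration begins with the step that OGM would take if $L$ were $1/s$:
\begin{equation}
\begin{gathered}
\alpha=2st^+,\qquad A^+=A+\alpha=2s(t^+)^2,\qquad y=x-sg,\qquad x^+=\frac{Ay+\alpha z}{A^+},\\
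g^+=\nabla f(x^+),\qquad z^+=z-\alpha g^+,\qquad y^+=x^+-sg^+,\\
\varphi=f(x)-\tfrac s2\|g\|^2,\qquad \varphi^+=f(x^+)-\tfrac s2\|g^+\|^2 .
\end{gathered}
\label{eq:trial}
\end{equation}
The following lemma records the two errors that arise in the usual analysis when $s\ne\sigma$.

\begin{lemma}
\label{lem:step}
The quantities in~\eqref{eq:trial} satisfy
\begin{equation}
E(A^+,z^+,\varphi^+)\ge E(A,z,\varphi)+AQ_s(x,x^+)-\frac{s-\sigma}2\,\alpha\|g^+\|^2 .
\label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

The method can observe the term $AQ_s(x,x^+)$, but not the last term. To pay for both, it keeps a point $w$ whose squared distance to $x_*$ is at most $R^2-\rho^2$. For $\mu\in(0,1]$, it lowers the step size by the operation
\[
\mathrm{Reduce}(\mu):\qquad s\leftarrow\mu s,\qquad A\leftarrow\sqrt\mu\,A,\qquad z\leftarrow\sqrt\mu\,z+(1-\sqrt\mu)\,w .
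\]
This operation multiplies $t$ by $\mu^{-1/4}$.

Let $\delta(t)=40/t$. We say that $g$ is \emph{small} if $sA\|g\|^2\le\delta(t)\rho^2$, and that $g^+$ is small if $sA^+\|g^+\|^2\le\delta(t^+)\rho^2$. Let $v=g$ if $g$ is small, and $v=0$ otherwise. When one of the two gradients is not small, the method uses
\begin{equation}
\begin{gathered}
\bar A=\frac{A+A^+}2,\qquad \bar z=\frac{z+z^+}2,\qquad \bar y=\frac{Ay+A^+y^+}{2\bar A},\qquad
P=s\max\{A\|g\|^2,A^+\|g^+\|^2\},\\
S=\frac{sA}2\big(\|g\|^2-\|v\|^2\big)+\frac{sA}4\|g^+\|^2+\frac A2Q_s(x,x^+)+\frac{A\varphi+A^+\varphi^+}2-\bar Af(\bar y).
\end{gathered}
\label{eq:S}
\end{equation}

\algbox{
\textbf{Algorithm OGM-U}\\[2pt]
Input: $x_0\in\Reals^d$, $L_0>0$.\\
Run Init. Set $x=y$, $s=2h$, $w=\frac{x_0+z}2$ and $\rho=\frac12\|z-x_0\|$. Stop if $\rho=0$.\\
Repeat:
\begin{enumerate}
\item Compute~\eqref{eq:trial}, with one call at $x^+$.
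\item If $g$ and $g^+$ are both small (a \emph{regular} iteration), let $\mu$ be the largest number in $(0,1]$ with $Q_{\mu s}(x,x^+)\ge0$. Set $(x,z,A)\leftarrow(x^+,z^+,A^+)$, and then apply $\mathrm{Reduce}(\mu)$.
\item Otherwise (an \emph{averaging} iteration), compute~\eqref{eq:S}, with one call at $\bar y$.
\begin{itemize}
\item If $S\ge P/6$, set $(x,z,A)\leftarrow(\bar y,\bar z,\bar A)$, and scale by $\lambda=1+\dfrac{2S}{\|\bar z-x_0\|^2+\rho^2/6}$.
\item If $S<P/6$, apply $\mathrm{Reduce}(20/21)$ to the unchanged state.
\end{itemize}
\item Let $q=\frac14\|z-x_0\|^2-\frac1{12}\rho^2$. If $q>\rho^2$, set $w\leftarrow\frac{x_0+z}2$ and $\rho\leftarrow\sqrt q$.
\end{enumerate}
Output: $\hat x_N$ is the point with the smallest value of $f$ among the first $N$ calls.}

If $\rho=0$ after Init, then $z=x_0$, and the certificate shows that $x$ is a minimizer. We assume $\rho>0$ from now on.

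\subsection{A worst-case bound for OGM-U}

The next lemma states what the main loop preserves. The number $W$ collects the unobserved errors in~\eqref{eq:step} and is used only in the analysis.

\begin{lemma}
\label{lem:inv}
At the start of every iteration of OGM-U there is $W\ge0$ such that
\begin{gather}
E\big(A,z,f(x)-\tfrac s2\|v\|^2\big)\ge-\tfrac12(s-\sigma)W,\label{eq:I1}\\
\|w-x_*\|^2\le R^2-\rho^2,\label{eq:I2}\\
s\ge\sigma,\qquad t\ge480,\qquad sW\le\big(\tfrac16-2\delta(t)\big)\rho^2,\label{eq:I3}\\
\|z-x_0\|^2\le\tfrac{13}3\rho^2.\label{eq:I4}
\end{gather}
A regular iteration raises $t$ to at least $t^+$. An averaging iteration raises it to at least $(t^+)^+$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:inv}.
\end{proof}

Each call in the main loop is thus worth at least one iteration of OGM, which gives the main theorem.

\begin{theorem}
\label{thm:main}
Let $f\in\cF$ with $L\ge L_0>0$, and let
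\[
\overline m=\lceil\ell+2\log_2(\ell+1)\rceil+3900,\qquad \ell=\log_2\log_2(4L/L_0).
\]
Then for every $N\ge\overline m$, the output of OGM-U after $N$ calls satisfies
\[
f(\hat x_N)-f_*\le\frac{LR^2}{4t_{N-\overline m}^2}\le\frac{LR^2}{(N-\overline m+2)^2}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:init}, the main loop has made some number $n\ge N-\overline m$ of the first $N$ calls. At least $n-1$ of them belong to completed iterations. The loop starts with $t\ge480\ge t_{479}$. By Lemma~\ref{lem:inv}, the state after the completed iterations has $t\ge t_{478+n}$, and hence $t-20\ge t_n$.

For this state, \eqref{eq:I2} gives $\rho\le R$. Then \eqref{eq:I1} and \eqref{eq:I3} give
\[
2st^2\,(f(x)-f_*)\le\frac{R^2}2\Big(1+\delta(t)+\frac{1-\sigma/s}6\Big)\le\frac{R^2}2\cdot\frac s\sigma\,\big(1+\delta(t)\big).
\]
Since $(1+40/t)(t-20)^2\le t^2$, we obtain $f(x)-f_*\le LR^2/(4t_n^2)$. The point $x$ is among the first $N$ calls.
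\end{proof}

\section{A lower bound on the overhead}
\label{sec:low}

Apart from a constant, the overhead of OGM-U is the cost of its first search for a step size. One might hope to avoid this cost, because the calls of the search also return gradients that could advance the minimization. The following theorem shows that this hope fails in the worst case. The cost of the search and the cost of the minimization add up.

\begin{theorem}
\label{thm:low}
Let $L_0>0$ and $K\ge200$, and let
\[
\underline m=\Big\lfloor\log_2\frac{\ln K}{\ln(30\ln K)}\Big\rfloor,\qquad N\ge\underline m,\qquad d\ge2N+3 .
\]
Consider any deterministic method that makes $N$ calls. It may know $L_0$, $K$ and $N$, but it is not given $R$ or $f_*$. Then there are $L\in[L_0,KL_0]$ and $f\in\cF$, with a minimizer at distance $R>0$ from $x_0$, such that
\[
f(\hat x_N)-f_*\ge\frac{LR^2}{4t_{N-\underline m+7}^2}.
\]
\end{theorem}

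\begin{proof}
See Appendix~\ref{app:low}.
\end{proof}

The proof hides a chain of orthogonal affine functions, of the kind used in~\cite{drori17,dt22}, behind a one-dimensional function. Until the method has located the scale $1/L$, each call reveals only whether it was too short or too long.

\begin{corollary}
\label{cor:sharp}
The least overhead of a deterministic first-order method on $[L_0,KL_0]$ is
\[
\log_2\log_2K+O(\log\log\log K)\qquad\text{as }K\to\infty .
\]
\end{corollary}

\begin{proof}
It is at most $\overline m$, evaluated at $L=KL_0$, by Thm.~\ref{thm:main}. It is at least $\underline m-7$ by Thm.~\ref{thm:low}, because $t_i$ is strictly increasing.
\end{proof}

\section{A proximal method for composite problems}
\label{sec:comp}

This section minimizes $F=f+r$, where $f$ is convex on $\Reals^d$ with an $L$-Lipschitz gradient, and $r$ is proper, closed and convex. We assume that $F$ has a minimizer $x_*$, and we define $R$ and $E$ with this $x_*$ and with $F_*=F(x_*)$ in place of $f_*$. The method can evaluate $r$ and its proximal map. When $L$ and $N$ are known, OptISTA~\cite{jgr23} is optimal for this problem, with a bound of about $LR^2/N^2$.

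\subsection{Proximal steps}

Given $(A,z,y)$, a step size $s$ and $\chi\in\{0,1\}$, define
\begin{equation}
\begin{gathered}
A^+=A+\alpha,\qquad \alpha^2=s(A^+ +\chi A),\quad\alpha>0,\qquad x=\frac{Ay+\alpha z}{A^+},\qquad g=\nabla f(x),\\
z^+=\prox_{\alpha r}(z-\alpha g),\qquad y^+=x+\frac s\alpha(z^+-z),\\
V^+=f(x)+\ip g{y^+-x}+\frac1{2s}\|y^+-x\|^2+r(y^+).
\end{gathered}
\label{eq:pstep}
\end{equation}
For $\chi=0$ this is an accelerated proximal step of the type in~\cite{at06}. For $\chi=1$ and $r=0$ it is an OGM-type step as in~\cite{pr24}.

\begin{lemma}
\label{lem:pstep}
We have $E(A^+,z^+,V^+)\ge E(A,z,V)$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\chi=0$, and either $A=0$ or $V=F(y)<\infty$.
\item[(ii)] $\chi=1$, the tuple $(A,z,y,V)$ is the result of a step~\eqref{eq:pstep} that used the same $s$ and made its call at $x^-$, and $Q_s(x^-,x)\ge0$.
\end{enumerate}
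In both cases, with $\varepsilon=\max\{s/\sigma-1,0\}$,
\begin{equation}
A^+\big(F(y^+)-V^+\big)\le\frac\varepsilon2\|z^+-z\|^2 .
\label{eq:credit}
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:pstep}.
\end{proof}

\subsection{The algorithm Prox-OGM-U and its worst-case bound}

The method works in epochs, with a constant step size in each. Between epochs it holds a certificate $(A,z,F(y))$ and a number $\bar s\ge\sigma$. Its progress is measured by $n=\sqrt{2A/\bar s}$, since the certificate gives
\begin{equation}
F(y)-F_*\le LR^2/n^2 .
\label{eq:n}
\end{equation}

\algbox{
\textbf{Algorithm Prox-OGM-U}\\[2pt]
Input: $x_0\in\Reals^d$, $L_0>0$.\\
Run step~1 of Init, using~\eqref{eq:pstep} with $\chi=0$ and $s=h$, and accepting if $F(y^+)\le V^+$. Set $\bar s=2h$.\\[3pt]
\emph{Epoch.} Set $(A_0,z_0,y_0,V_0)=(A,z,y,F(y))$ and $s=\bar s/(1+10/n)$. For $j=0,1,\ldots$:
\begin{enumerate}
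\item[(a)] If $A_j\ge2A_0$, apply $\mathrm{Close}(j)$ and end the epoch.
\item[(b)] Obtain $(A_{j+1},z_{j+1},y_{j+1},V_{j+1})$ from~\eqref{eq:pstep} with $\chi=\min\{j,1\}$. If $j\ge1$ and $Q_s(x^-,x)<0$, apply $\mathrm{Close}(j)$, set $\bar s\leftarrow\min\{\bar s,s\}$, and end the epoch.
\item[(c)] Let $\Delta=\|z_{j+1}-z_j\|$. If $\Delta>\frac14\|z_{j+1}-x_0\|$, do the following and end the epoch. Put $\bar A=\frac{A_j+A_{j+1}}2$, $\bar z=\frac{z_j+z_{j+1}}2$ and $\bar y=\frac{A_jy_j+A_{j+1}y_{j+1}}{2\bar A}$, and call at $\bar y$. If
\[
\bar AF(\bar y)\le\tfrac12(A_jV_j+A_{j+1}V_{j+1})+\tfrac1{16}\Delta^2,
\]
adopt $(\bar A,\bar z,\bar y)$ scaled by $\frac{163}{162}$. Otherwise apply $\mathrm{Close}(j)$ and set $\bar s\leftarrow\min\{\bar s,s/1.09\}$.
\end{enumerate}
$\mathrm{Close}(j)$. Call at $y_j$. If $F(y_j)\le V_j$, adopt $(A_j,z_j,y_j)$. Otherwise put
\[
\xi=\frac{2A_j(F(y_j)-V_j)}{\|z_j-x_0\|^2},\qquad \bar s\leftarrow\frac s{1+16\xi},
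\]
and adopt $(A_j,z_j,y_j)$ scaled by $1-\xi$ if $\xi<\frac12$, or $(A_0,z_0,y_0)$ if $\xi\ge\frac12$.\\[3pt]
Output: when interrupted, apply $\mathrm{Close}(j)$ for the current $j$ and return the adopted $y$.}

Here ``adopt'' means taking the triple as the next $(A,z,y)$. Each call is accompanied by at most one evaluation of the proximal map.

\begin{theorem}
\label{thm:comp}
There is an absolute constant $C$ with the following property. Let $F=f+r$ be as above, with $L\ge L_0>0$ and $\ell=\log_2\log_2(4L/L_0)$. Suppose that Prox-OGM-U returns $y$ after $N$ calls in total, and that
\[
N'=N-\ell-2\log_2(\ell+1)-C\ln(N+1)>0 .
\]
Then $F(y)-F_*\le LR^2/(N')^2$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:comp}.
\end{proof}

No deterministic method has a smaller leading constant in large dimension, because the case $r=0$ is subject to the lower bound of~\cite{drori17}.

\section{Discussion}
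\label{sec:disc}

\subsection{Summary of worst-case bounds}

Table~\ref{tab} compares the leading constants of the methods discussed above.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|l|c|c|}
\hline
Algorithm & Constant & $N$ counts & Input & Composite\\
\hline
FGM, FISTA~\cite{nes83,bt09} & $2$ & calls & $L$ & Yes\\
FISTA with doubling~\cite{bt09} & $4$ & iterations & $L_0$ & Yes\\
OGM~\cite{kf16,kf17} & $1$ & calls & $L$ & No\\
OGM with line search~\cite{dt20} & $1$ & exact line searches & none & No\\
OptISTA~\cite{jgr23} & $1$ & calls & $L$, $N$ & Yes\\
\textbf{OGM-U} & $1$ & calls & $L_0$ & No\\
\textbf{Prox-OGM-U} & $1$ & calls & $L_0$ & Yes\\
\hline
\end{tabular}
\caption{The constant $c$ in the asymptotic cost function bound $cLR^2/N^2$. Here $L_0\le L$.}
\label{tab}
\end{table}

\subsection{Limitations}

The constants in Thms.~\ref{thm:main} and~\ref{thm:comp} were chosen to keep the proofs short, and they are large. The bound of OGM-U improves on that of backtracking FGM only after several thousand calls, and we make no claim about performance in short runs. The lower bound covers deterministic methods in large dimension that are not given $R$ or $f_*$. We do not know whether the $O(\log N)$ term is necessary for composite problems.

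\section{Conclusion}
\label{sec:conc}

We showed that a lower estimate $L_0$ of the Lipschitz constant suffices to match the optimal worst-case bound for smooth convex minimization. The number of additional calls is independent of the accuracy, and its leading term $\log_2\log_2(L/L_0)$ cannot be improved by a deterministic method in large dimension. The optimal leading constant is also attainable for composite problems.

Both algorithms use function values, whereas OGM with known $L$ does not. It remains open whether gradients alone allow a bounded overhead. Another open question is the overhead of methods that are optimized for the gradient norm, the criterion emphasized in~\cite{kf18}.

\appendix

\section{Proof of Lemma~\ref{lem:step}}
\label{app:step}

The definition of $Q_s$ and the relation $A(y-x^+)=\alpha(x^+-z)$ give
\[
A\varphi=Af(x^+)+\alpha\ip{g^+}{x^+-z}+\tfrac{sA}2\|g^+\|^2+AQ_s(x,x^+).
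\]
The inequality $Q_\sigma(x_*,x^+)\ge0$ gives
\[
\alpha f_*\ge\alpha f(x^+)+\alpha\ip{g^+}{x_*-x^+}+\tfrac{\sigma\alpha}2\|g^+\|^2 .
\]
Since $\alpha^2=2sA^+$, we also have
\[
\alpha\ip{g^+}{x_*-z}=\tfrac12\|z^+-x_*\|^2-\tfrac12\|z-x_*\|^2-sA^+\|g^+\|^2 .
\]
Adding the first two relations and inserting the third yields~\eqref{eq:step}.\qed

\section{Proof of Lemma~\ref{lem:inv}}
\label{app:inv}

We use two observations. First, \eqref{eq:I3} implies
\begin{equation}
\delta(t)\le\tfrac1{12},\qquad sW+sA\|v\|^2\le\tfrac16\rho^2,\qquad t^+\le t+0.501,\qquad (t^+)^+\le t+1.002 .
\label{eq:aux}
\end{equation}
Second, if \eqref{eq:I1} holds with $v=0$, then it holds with $v=g$. So a change of the state may turn $g$ into a small gradient without harm.

After Init, \eqref{eq:I1} holds with $W=0$, and $\|z-x_*\|\le R$. The parallelogram law then gives~\eqref{eq:I2}. Conditions~\eqref{eq:I3} and~\eqref{eq:I4} hold by construction.

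\paragraph{The operation Reduce.}
Let $\mu s\ge\sigma$. Suppose that a state satisfies \eqref{eq:I2} and \eqref{eq:I3}, and that it satisfies \eqref{eq:I1} up to a deficit of at most $(1-\mu)\rho^2/6$. We claim that \eqref{eq:I1}--\eqref{eq:I3} hold after $\mathrm{Reduce}(\mu)$, with $W$ replaced by $\nu W$, where $\nu=\sqrt\mu$.

Replace $s$ by $\mu s$ on both sides of~\eqref{eq:I1}, keeping $v$ fixed. By~\eqref{eq:aux}, the deficit grows by $\frac{1-\mu}2(sA\|v\|^2+sW)\le(1-\mu)\rho^2/12$. The total deficit is thus at most
\[
(1-\mu)\rho^2/4\le(1-\nu)\rho^2/2 .
\]
By~\eqref{eq:I2} and the convexity of the squared norm, for every $V$,
\[
E\big(\nu A,\;\nu z+(1-\nu)w,\;V\big)\ge\nu E(A,z,V)+(1-\nu)\rho^2/2 ,
\]
which covers the deficit.

The gradient $g$ is small exactly when $2s^2t^3\|g\|^2\le40\rho^2$. The operation multiplies $s^2t^3$ by $\mu^{5/4}$, so a small gradient stays small. This proves~\eqref{eq:I1}. Condition~\eqref{eq:I2} is unaffected. Condition~\eqref{eq:I3} persists because $t$ does not decrease and $sW$ does not increase.

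\paragraph{Regular iterations.}
By~\eqref{eq:coco}, $\mu s\ge\sigma$. Put $W^+=W+\alpha\|g^+\|^2$. Since $\alpha/A^+=1/t^+$ and $g^+$ is small,
\[
s\alpha\|g^+\|^2\le\frac{40\rho^2}{(t^+)^2}\le2\big(\delta(t)-\delta(t^+)\big)\rho^2 .
\]
So the state $(x^+,z^+,A^+)$ satisfies~\eqref{eq:I3} with $W^+$. By Lemma~\ref{lem:step}, it satisfies~\eqref{eq:I1} up to the deficit
\[
-AQ_s(x,x^+)\le\frac{1-\mu}2\,sA\|g-g^+\|^2\le\frac{1-\mu}6\,\rho^2 .
\]
Here we used $Q_{\mu s}(x,x^+)\ge0$ and the smallness of both gradients. The claim about Reduce now applies, and the new value of $t$ is at least $t^+$.

\paragraph{Averaging iterations with $S\ge P/6$.}
In every averaging iteration we have $P>\delta(t^+)\rho^2$, because one of the gradients is not small and $\delta$ is decreasing.

Put $S_0=\frac{sA}2(\|g\|^2-\|v\|^2)$. By~\eqref{eq:I1}, $E(A,z,\varphi)\ge S_0-\frac12(s-\sigma)W$. Apply~\eqref{eq:avg} to $(A,z,\varphi)$ and $(A^+,z^+,\varphi^+)$, and use Lemma~\ref{lem:step} with $s-\sigma\le s$. Since
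\[
\tfrac18\|z^+-z\|^2-\tfrac14s\alpha\|g^+\|^2=\tfrac14sA\|g^+\|^2,
\]
we obtain
\[
E(\bar A,\bar z,f(\bar y))\ge S-\tfrac12(s-\sigma)W .
\]
By~\eqref{eq:scale} and the choice of $\lambda$, the value of $E$ after scaling is at least
\[
\lambda\Big(\frac{\lambda-1}{12}\rho^2-\frac{s-\sigma}2W\Big)\ge-\frac{s-\sigma}2W,
\]
where we used $\lambda\ge1$ and $sW\le\rho^2/6$. Thus \eqref{eq:I1}--\eqref{eq:I3} hold with the same $W$.

It remains to bound $\lambda$ from below. We have $\|\bar z-z\|^2=\frac12sA^+\|g^+\|^2\le P/2$. Together with~\eqref{eq:I4} and $\delta(t^+)\le\frac1{12}$, this gives
\[
\|\bar z-x_0\|^2+\frac{\rho^2}6\le\frac P{\delta(t^+)}\bigg[\Big(\sqrt{\tfrac{13}3}+\sqrt{\tfrac1{24}}\Big)^2+\frac16\bigg]\le\frac{6P}{\delta(t^+)} .
\]
Hence $\lambda\ge1+\delta(t^+)/18\ge1+2.21/t$. The new value of $t$ is at least $t\sqrt\lambda\ge t+1.1\ge(t^+)^+$.

\paragraph{Averaging iterations with $S<P/6$.}
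We first show that
\begin{equation}
S_0+\tfrac14sA\|g^+\|^2\ge\tfrac14(t/t^+)^3P\ge0.249P .
\label{eq:surplus}
\end{equation}
If $P=sA^+\|g^+\|^2$, the second term on the left equals $\frac14(t/t^+)^2P$. If $P=sA\|g\|^2$ and $g$ is not small, then $S_0=P/2$. If $P=sA\|g\|^2$ and $g$ is small, then $g^+$ is not small, and so $sA^+\|g^+\|^2>\delta(t^+)\rho^2\ge(t/t^+)P$. In each case~\eqref{eq:surplus} follows.

Let $\varepsilon=s/\sigma-1\ge0$. By~\eqref{eq:coco},
\[
\tfrac A2Q_s(x,x^+)\ge-\tfrac14(s-\sigma)A\|g-g^+\|^2\ge-\varepsilon P .
\]
By~\eqref{eq:desc}, $f(y)\le\varphi+\frac{\varepsilon s}2\|g\|^2$ and $f(y^+)\le\varphi^++\frac{\varepsilon s}2\|g^+\|^2$. Convexity then gives
\[
\bar Af(\bar y)\le\tfrac12(A\varphi+A^+\varphi^+)+\tfrac12\varepsilon P .
\]
Therefore $S\ge(0.249-1.5\varepsilon)P$, and $S<P/6$ forces $\varepsilon>1/20$. Thus $\frac{20}{21}s\ge\sigma$, and the claim about Reduce applies with no deficit. The new value of $t$ is $1.05^{1/4}t\ge1.01t\ge(t^+)^+$.

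\paragraph{Step 4.}
By~\eqref{eq:I1}, \eqref{eq:aux} and $f(x)\ge f_*$, we have $\|z-x_*\|^2\le R^2+\rho^2/6$. The parallelogram law gives $\|\frac{x_0+z}2-x_*\|^2\le R^2-q$, so step~4 preserves~\eqref{eq:I2}. It can only increase $\rho$, so it preserves~\eqref{eq:I1} and~\eqref{eq:I3}. Afterwards $\rho^2$ is at least $q$ and at least its old value, which gives~\eqref{eq:I4}.\qed

\section{Proof of Thm.~\ref{thm:low}}
\label{app:low}

After translating the space and multiplying the functions by a constant, we may assume that $x_0=0$ and $L_0=1/K$. Then $\sigma$ ranges over $[1,K]$. Fix a unit vector $e_0$, and let $\Lambda=30\ln K\le K$. On $[1,\infty)$, define $\psi$ and $\gamma$ by
\[
\psi(1)=1,\qquad \psi'(\tau)=1+\min\Big\{1,\frac{\ln\tau}{2\ln K}\Big\},\qquad
\gamma(\tau)=\tau\psi'(\tau)-\psi(\tau)=\frac{\min\{\tau,K^2\}-1}{2\ln K}.
\]
For $\sigma\in[1,K]$ and $\tau,\tau'\ge\Lambda\sigma$, we have
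\begin{equation}
\begin{gathered}
1\le\psi'(\tau)\le2,\qquad \psi(\tau)\ge\tau,\qquad \gamma(\tau)\ge12\sigma,\\
\psi(\tau)\ge\psi(\tau')+\psi'(\tau')(\tau-\tau')+\tfrac\sigma2\big(\psi'(\tau)-\psi'(\tau')\big)^2 .
\end{gathered}
\label{eq:psi}
\end{equation}
The last inequality holds because $0\le\psi''\le1/\sigma$ almost everywhere on $[\Lambda\sigma,\infty)$.

\paragraph{The first $\underline m$ calls.}
The candidates for $\sigma$ are the integer powers of $\Lambda$ in $[1,K]$. There are more than $\ln K/\ln\Lambda\ge2^{\underline m}$ of them.

Consider a call at $x$, and let $\tau=\ip{e_0}x$. The call is \emph{short} for a candidate $\sigma$ if $\tau\le\sigma$, and \emph{long} if $\tau\ge\Lambda\sigma$. It is neither for at most one candidate. We retain the larger of the two classes of candidates. We answer with the value and gradient $(-\tau,-e_0)$ in the short case, and with $(\psi(\tau),\psi'(\tau)e_0)$ in the long case.

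If $c$ candidates remain before a call, then at least $(c-1)/2$ remain after it. So some candidate survives $\underline m$ calls. Fix such a $\sigma$, and let $\mathcal T$ be the set of values $\tau$ of the long calls.

\paragraph{The function.}
Let $n=N-\underline m+1$. For $k=1,\ldots,n$, define
\[
c_1=\sigma,\qquad c_{k+1}=\Big(1-\frac1{2t_{k-1}}\Big)c_k,\qquad G_k=\sqrt{\frac{c_k-c_{k+1}}\sigma}.
\]
By induction using~\eqref{eq:t},
\begin{equation}
\sum_{k=1}^n\frac{c_k^2}{G_k^2}=2\sigma\sum_{k=1}^nt_{k-1}c_k=4\sigma t_{n-1}^2c_{n+1},\qquad c_{n+1}\ge\frac\sigma{n+1}\ge\frac\sigma{2t_{n-1}} .
\label{eq:chain}
\end{equation}
Let $e_0,e_1,\ldots,e_n$ be orthonormal, with $e_1,\ldots,e_n$ to be chosen below. Let $\Phi(u)$ be the maximum of the affine functions
\begin{align*}
&-3\sigma &&\text{(the floor)},\\
&-\ip{e_0}u+\sigma/2 &&\text{(the ramp)},\\
&\psi'(\tau)\ip{e_0}u-\gamma(\tau)+\tfrac\sigma2\psi'(\tau)^2,\quad\tau\in\mathcal T &&\text{(the walls)},\\
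&G_k\ip{e_k}u+c_k-3\sigma,\quad k=1,\ldots,n &&\text{(the links)}.
\end{align*}
Define $f(x)=\min_u\{\Phi(u)+\|x-u\|^2/(2\sigma)\}$. This Moreau envelope is convex, has a $(1/\sigma)$-Lipschitz gradient, and has the same minimizers and minimum as $\Phi$.

At the point $x_*=\frac72\sigma e_0-\sum_k(c_k/G_k)e_k$, every piece is at most $-3\sigma$, by~\eqref{eq:psi}. Hence $x_*$ is a minimizer and $f_*=-3\sigma$. By~\eqref{eq:chain},
\begin{equation}
R^2=\tfrac{49}4\sigma^2+4\sigma t_{n-1}^2c_{n+1}\le4\sigma c_{n+1}\big(t_{n-1}+\tfrac72\big)^2\le4\sigma c_{n+1}t_{n+6}^2 .
\label{eq:R}
\end{equation}

\paragraph{Consistency of the first answers.}
If a piece with gradient $a$ is maximal at $u=x-\sigma a$, then $u$ attains the minimum that defines $f(x)$. In that case $\nabla f(x)=a$ and $f(x)=\Phi(u)+\frac\sigma2\|a\|^2$.

The vectors $e_1,\ldots,e_n$ will be orthogonal to the first $\underline m$ calls. So all links are at most $-2\sigma$ at the points $u$ in the following two cases.

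For a short call, take $u=x+\sigma e_0$. The ramp equals $-\tau-\sigma/2\ge-3\sigma/2$ at $u$, and every wall is at most $4\sigma-12\sigma+2\sigma$. Thus the ramp is maximal, and the answer $(-\tau,-e_0)$ is correct.

For a long call, take $u=x-\sigma\psi'(\tau)e_0$. The wall $\tau$ equals $\psi(\tau)-\frac\sigma2\psi'(\tau)^2>0$ at $u$, while the ramp is negative. This wall dominates the other walls at $u$ by the last inequality in~\eqref{eq:psi}. Thus the answer $(\psi(\tau),\psi'(\tau)e_0)$ is correct.

\paragraph{The remaining calls.}
For $k=1,\ldots,n-1$, let $x$ be call number $\underline m+k$. Choose $e_k$ orthogonal to $e_0,\ldots,e_{k-1}$ and to all calls so far, including $x$. Let $\Phi_k$ be the maximum without the links $j>k$, and answer with the value and gradient of its Moreau envelope.

The minimizing point is $u=x-\sigma a$, where $a$ is a convex combination of the gradients of the pieces of $\Phi_k$. Hence $\ip{e_k}u\ge-\sigma G_k$, which gives $\Phi_k(u)\ge c_{k+1}-3\sigma$. Each later $e_j$ is orthogonal to $u$, so link $j>k$ equals $c_j-3\sigma\le\Phi_k(u)$ at $u$. Thus $\Phi(u)=\Phi_k(u)$. Since $\Phi\ge\Phi_k$ everywhere, the answer is correct for $f$.

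Finally, choose $e_n$ orthogonal to $e_0,\ldots,e_{n-1}$, to all $N$ calls and to $\hat x_N$. All these choices are possible because $d\ge n+N+2$. Keeping only the last link in $\Phi$ gives
\[
f(\hat x_N)-f_*\ge c_n-\tfrac\sigma2G_n^2\ge c_{n+1}.
\]
Together with~\eqref{eq:R}, this proves the theorem with $L=1/\sigma$.\qed

\section{Proof of Lemma~\ref{lem:pstep}}
\label{app:pstep}

Write $z^+=z-\alpha(g+p^+)$ with $p^+\in\partial r(z^+)$, and put $D=\|g\|^2-\|p^+\|^2$. Then
\begin{equation}
\begin{gathered}
y^+=x-s(g+p^+),\qquad V^+=f(x)-\tfrac s2D+r(y^+),\\
A^+y^+=Ay+\chi\frac{sA}\alpha z+\frac{sA^+}\alpha z^+ .
\end{gathered}
\label{eq:yplus}
\end{equation}
The three weights in the last line add up to $A^+$.

In case (ii), let $g^-=\nabla f(x^-)$, and let $p\in\partial r(z)$ be the subgradient from the previous step. Then $y=x^--s(g^-+p)$ and $V=f(x^-)-\frac s2(\|g^-\|^2-\|p\|^2)+r(y)$. The condition $Q_s(x^-,x)\ge0$ therefore reads
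\[
V\ge r(y)+f(x)+\ip g{y-x}+\tfrac s2\|g+p\|^2 .
\]
Moreover,
\[
\|g+p\|^2=D+2\ip{g+p^+}p+\|p-p^+\|^2\ge D+\tfrac2\alpha\big(r(z)-r(z^+)\big).
\]
In case (i) we use only the convexity of $f$. In both cases we obtain
\[
AV\ge Ar(y)+Af(x)+\alpha\ip g{x-z}+\chi\frac{sA}2D+\chi\frac{sA}\alpha\big(r(z)-r(z^+)\big),
\]
where terms with a zero coefficient are omitted. To this we add
\[
\alpha F_*\ge\alpha f(x)+\alpha\ip g{x_*-x}+\alpha r(z^+)+\alpha\ip{p^+}{x_*-z^+}.
\]
The three inner products sum to $\frac12\|z^+-x_*\|^2-\frac12\|z-x_*\|^2-\frac12\alpha^2D$. Since $\alpha^2-\chi sA=sA^+$, the terms with $D$ sum to $-\frac12sA^+D$. By~\eqref{eq:yplus} and convexity, the terms with $r$ sum to at least $A^+r(y^+)$. Hence
\[
AV+\alpha F_*\ge A^+V^++\tfrac12\|z^+-x_*\|^2-\tfrac12\|z-x_*\|^2,
\]
which is the first claim.

By~\eqref{eq:desc}, $F(y^+)-V^+\le\frac\varepsilon{2s}\|y^+-x\|^2$. Since $sA^+\le\alpha^2$, this gives~\eqref{eq:credit}.\qed

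\section{Proof of Thm.~\ref{thm:comp}}
\label{app:comp}

As in Lemma~\ref{lem:init}, the search makes at most $\ell+2\log_2(\ell+1)+2$ calls. By Lemma~\ref{lem:pstep}, it ends with a certificate $(A,z,F(y))$, with $\bar s\ge\sigma$ and with $n=1$.

Consider one epoch that ends at the index $j$. Let $n$ and $\bar s$ denote the values at its start, and let $n'$ be the value of $n$ at its end. The epoch makes at most $j+3$ calls. By Lemma~\ref{lem:pstep}, $(A_j,z_j,V_j)$ is a certificate. By~\eqref{eq:credit} and the test in (c) at the previous index,
\begin{equation}
A_j\big(F(y_j)-V_j\big)\le\frac\varepsilon{32}\|z_j-x_0\|^2 .
\label{eq:short}
\end{equation}
This also holds for $j=0$. Since $A_0\ge s/2$, one step multiplies $A$ by at most $2+\sqrt5$. Hence $A_j<8.5A_0$.

\paragraph{The operation Close.}
Suppose that $F(y_j)>V_j$. Then~\eqref{eq:short} gives $z_j\ne x_0$ and $16\xi\le s/\sigma-1$, so the new value $s/(1+16\xi)$ of $\bar s$ is at least $\sigma$. By~\eqref{eq:scale}, the adopted triple is a certificate. We have $(1-\xi)(1+16\xi)\ge1$ if $\xi<\frac12$, and $(1+16\xi)A_0\ge9A_0\ge1.05A_j$ if $\xi\ge\frac12$. Thus $n'\ge\sqrt{2A_j/s}$.

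If $F(y_j)\le V_j$, then Close gives $n'=\sqrt{2A_j/\bar s}$.

\paragraph{The three endings.}
We claim that
\begin{equation}
n'\ge\sqrt{2A_j/\bar s}\ \text{ in (a)},\qquad n'\ge\sqrt{2A_j/s}\ \text{ in (b)},\qquad n'\ge1.003\sqrt{2A_j/\bar s}\ \text{ in (c)},
\label{eq:endings}
\end{equation}
and that $\bar s\ge\sigma$ is preserved. For (a) this was just shown. For (b) it follows as well, since $Q_s(x^-,x)<0$ implies $s>\sigma$.

In (c), the triple $(A_{j+1},z_{j+1},V_{j+1})$ is also a certificate. We have $\|\bar z-x_0\|<4.5\Delta$ and $\|z_j-x_0\|<5\Delta$. If the test at $\bar y$ succeeds, then~\eqref{eq:avg} gives $E(\bar A,\bar z,F(\bar y))\ge\Delta^2/16$. By~\eqref{eq:scale}, scaling by $\frac{163}{162}$ yields a certificate, and $\sqrt{163/162}>1.003$.

If the test fails, then convexity, \eqref{eq:credit} and~\eqref{eq:short} give
\[
\tfrac1{16}\Delta^2<\bar AF(\bar y)-\tfrac12(A_jV_j+A_{j+1}V_{j+1})\le\tfrac{41}{64}\,\varepsilon\Delta^2 .
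\]
So $\varepsilon>0.09$, that is, $s/1.09\ge\sigma$. For $0\le\xi<\frac12$ we have $(1-\xi)\max\{1.09,1+16\xi\}\ge1.05$, where we put $\xi=0$ if $F(y_j)\le V_j$. Together with the case $\xi\ge\frac12$ above, this gives $(n')^2\ge1.05\cdot2A_j/s$, and~\eqref{eq:endings} follows.

\paragraph{Counting the calls.}
A step with $\chi=1$ satisfies $\sqrt{A^+}-\sqrt A\ge\alpha/\sqrt{2(A+A^+)}=\sqrt{s/2}$. Hence
\begin{equation}
\sqrt{2A_j/s}\ge\sqrt{n^2+10n}+j-1 .
\label{eq:count}
\end{equation}
For $j\ge1$, the same estimate at $j-1$, together with $A_{j-1}<2A_0$, gives $j\le0.42(n+5)+2$.

If $n<3000$, the epoch therefore makes a bounded number of calls, and~\eqref{eq:endings} gives $n'\ge1.001n$. All such epochs together make $O(1)$ calls.

If $n\ge3000$, then $j\le n$ and $\sqrt{s/\bar s}\ge1-5/n$. So~\eqref{eq:count} gives $\sqrt{2A_j/\bar s}\ge\max\{n,\,n+j-6\}$. By~\eqref{eq:endings} and~\eqref{eq:count},
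\[
n'\ge n+j+3\ \text{ in (b) and (c)},\qquad n'\ge\max\{\sqrt2\,n,\;n+j-6\}\ \text{ in (a)}.
\]
Thus an epoch of type (b) or (c) increases $n$ by at least its number of calls. An epoch of type (a), and the interrupted last epoch, fall short by at most $9$.

The quantity $n$ never decreases. If there are more than $2\log_2N$ epochs of type (a), then the final $n$ exceeds $N$. Otherwise the total shortfall is $O(\ln(N+1))$. In both cases the final $n$ is at least $N'$ for a suitable absolute constant $C$, and~\eqref{eq:n} completes the proof.\qed

\end{document}
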